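# A Reversible Method for Stochastic Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Lan's accelerated stochastic approximation (AC-SA) method minimizes the sum of an $L$-smooth and an $\mathcal M$-Lipschitz convex function, using $N$ stochastic subgradients of variance $\sigma^2$, with expected error of order $L/N^2+(\mathcal M+\sigma)/\sqrt N$. This is optimal when the dimension $n$ is at least of order $N$. We show that for larger $N$ the non-smooth term can be improved polynomially. In the Euclidean case its dependence on $n$ and $N$ becomes $n^{1/6}N^{-2/3}\sqrt{\ln N}$ in place of $N^{-1/2}$. The stochastic term acquires no dimensional or logarithmic factor, and each oracle call is accompanied by only one prox-mapping and $O(n)$ operations. The method may query points slightly outside the feasible set; this can be avoided at the price of another term of order $N^{-2/3}\sqrt{\ln N}$. Its iterations preserve volume, and the proof runs them backwards to show that the subgradient changes little along the trajectory.

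**Keywords:** stochastic approximation, non-smooth convex optimization, complexity, dual averaging, time reversal

## 1 Introduction

We study the stochastic composite optimization problem

$$\Psi^*:=\min_{x\in X}\{\Psi(x):=f(x)+h(x)\}. \tag{1}$$

Here $X\subset\mathbb R^n$ is convex and compact, and $f,h$ are convex functions which, for a given norm $\|\cdot\|$, satisfy

$$\|\nabla f(x)-\nabla f(x')\|_*\le L\|x-x'\|,\qquad |h(x)-h(x')|\le\mathcal M\|x-x'\|. \tag{2}$$

The objective is accessible only through a stochastic oracle. Its $t$-th call at a point $x$ returns $G(x,\xi_t)$, where $G$ is Borel and the $\xi_t$ are i.i.d.

**A1:** For every $x\in X$,

$$\mathbb E[G(x,\xi_t)]=g(x)\in\partial\Psi(x),\qquad \mathbb E\|G(x,\xi_t)-g(x)\|_*^2\le\sigma^2. \tag{3}$$

Let $\Omega$ be the size of $X$ measured by a distance generating function (see Subsection 1.1). Lan [11, Theorem 2 and Corollary 1] proved that $N$ steps of AC-SA produce a point $x^{ag}$ with

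$$\mathbb E[\Psi(x^{ag})-\Psi^*]\le\frac{4L\Omega^2}{N(N+2)}+\frac{4\Omega\sqrt{4\mathcal M^2+\sigma^2}}{\sqrt N}. \tag{4}$$

Non-smoothness and noise enter (4) in the same way, but the corresponding lower bounds [16] differ. The term $\sigma\Omega/\sqrt N$ is needed already for $n=1$, whereas the term $\mathcal M\Omega/\sqrt N$ is forced only when $n$ is at least of order $N$. Subsequent work falls into three groups.

*Case I: dimension-free stochastic approximation.* Bound (4) has been extended to unknown problem parameters and to heavy-tailed noise; see, for example, [8,10,13]. These results hold in every dimension, so they cannot improve the order of the $\mathcal M$-term.

*Case II: randomized smoothing.* Duchi, Bartlett and Wainwright [7] use the finite dimension to reduce the number of iterations. Their perturbations turn non-smoothness into noise of variance up to $\mathcal M^2$, so the number of oracle calls needed for accuracy $\epsilon$ remains of order $\mathcal M^2\Omega^2/\epsilon^2$.

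*Case III: cutting planes.* These methods depend only logarithmically on $\mathcal M$, but fast implementations use order $n^2$ operations per call [9], and they are sensitive to noise. The closest earlier work is that of Marsden, O'Carroll, Sidford and Zhang [15]. They observe that the $\mathcal M$-term may be improvable under A1, and prove a Euclidean complexity bound $\tilde O(n\sigma^2\Omega^2/\epsilon^2+n)$. This loses a factor $n$ in the stochastic term, which they remove under stronger, isotropy assumptions on the noise.

We improve the $\mathcal M$-term without giving up either the stochastic term or the iteration cost of AC-SA. Scale the norm so that

$$\|x\|_2\le\|x\|\le\kappa\|x\|_2, \tag{5}$$

with $\kappa=1$ in the Euclidean case. Our main result is the bound

$$\mathbb E[\Psi(x^{ag})-\Psi^*]\le C\left[\frac{L\Omega^2}{N^2}+\min\{1,\gamma_N\}\frac{\mathcal M\Omega}{\sqrt N}+\frac{\sigma\Omega}{\sqrt N}\right],\qquad 
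\gamma_N:=\left(\frac{\kappa^2n\,(1+L\Omega/\mathcal M)}{N}\right)^{1/6}\sqrt{\ln N}, \tag{6}$$

where $C$ is an absolute constant. Up to this constant, (6) is never worse than (4). For $L=0$ and $\kappa=1$ the gain begins at $N\approx n\ln^3n$, which by [16] is as early as possible up to the logarithm. To the best of our knowledge, a rate faster than $N^{-1/2}$ for general non-smooth convex functions was not previously known at this iteration cost, even when $\sigma=0$.

As in randomized smoothing, we allow queries in a small neighborhood $X^\rho:=\{x:\operatorname{dist}(x,X)<\rho\}$.

**A2($\rho$):** The functions $f,h$ are convex on $X^\rho$, and (2) and (3) hold there.

Bound (6) requires a radius of at most $\Omega/\sqrt N$. Remark 2 shows how to dispense with A2.

Several ingredients come from earlier work.

- Averaging both the subgradients and the search points is the device of Nesterov and Shikhman [17]; see also Bach [1].
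- Volume preservation and near-conservation of energy for alternating updates have been used in games with smooth regularizers [2,19].
- Evaluating a gradient at a random point of a segment appears in sampling [4,18] and in non-convex optimization [5].
- Our outer loop is a contracting proximal scheme [6], in the spirit of gradient sliding [12].
- Our time-reversal estimate is a discrete relative of the forward-backward martingale decomposition of Lyons and Zheng [14].

The new step is to use reversibility to bound the total variation of the subgradient, and to design a scheme whose error depends on that variation.

Section 2 presents the basic method for strongly convex subproblems. Section 3 applies it to (1) and compares the result with earlier bounds. Section 4 contains the proofs, and Section 5 lists some remaining questions.

### 1.1 Notation and terminology

- $\|\cdot\|_*$ is the dual norm. By (5), $\|v\|_*\le\|v\|_2\le\kappa\|v\|_*$.
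- $\omega$ is continuous and strongly convex on $X$ with modulus $\alpha$, and $\Omega^2:=2(\max_X\omega-\min_X\omega)/\alpha>0$. Every point of $X$ lies within distance $\Omega$ of the minimizer $x_\omega$ of $\omega$. A *prox-mapping* is the minimization over $X$ of $\omega$ plus a linear function.
- $C$ denotes an absolute constant that may change from line to line, and $\tilde O$ hides logarithmic factors. Arithmetic is exact.

## 2 Reversible stochastic approximation

### 2.1 Preliminaries: the subproblem

Consider

$$\min_{z\in X}\{\Phi(z)+\chi(z)\}, \tag{7}$$

where $\chi$ is known, continuous and strongly convex on $X$ with modulus $\mu$. We assume that $\Phi$ is convex on $X^\rho$, and that $\Phi-\langle c,\cdot\rangle$ is $Q$-Lipschitz there for some $Q>0$ and some possibly unknown vector $c$. In this section and in Subsection 4.1, $G$ is an oracle for $\Phi$ on $X^\rho$. It has mean $g(x)\in\partial\Phi(x)$ and variance at most $\nu^2$, where $\nu\le Q$.

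For $v,s\in\mathbb R^n$ and $q>0$, put

$$P(v):=\arg\min_{z\in X}\{\langle v,z\rangle+\chi(z)\},\qquad D(s,q):=\min_{z\in X}\{\langle s,z\rangle+q\chi(z)\}.$$

We use the following standard facts. The map $P$ satisfies $\|P(v)-P(v')\|\le\|v-v'\|_*/\mu$. The function $D$ is concave and continuously differentiable, with $\nabla_sD=P(s/q)$ and $\partial_qD=\chi(P(s/q))$. Consequently,

$$-\frac{\|e\|_*^2}{2q\mu}\le D(s+e,q)-D(s,q)-\langle e,P(s/q)\rangle\le0. \tag{8}$$

### 2.2 The algorithm and its convergence properties

Fix an integer $m\ge3$ and set

$$\theta:=\Big(\frac{\kappa^2n}{m}\Big)^{1/3}\ln m,\qquad \rho:=\frac{\theta Q}{\mu m},\qquad d:=\kappa^2n\ln m,\qquad \tau_t:=\frac{\rho\,t^{3/2}}{4\sqrt d}. \tag{9}$$

The method uses standard Gaussian vectors $Z_0,Z_1,\dots$ and two random clocks. Let $p_1=1$, $q_0=0$ and $q_1=2$. For $t\ge2$, let

$$p_t\sim\text{Uniform}[(t-1)^2,t^2],\qquad q_t\sim\text{Uniform}[t(t-1),t(t+1)].$$

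All these variables are independent of each other and of the oracle.

**The reversible SA algorithm:**

0) Choose $x_0\in X$. Set $z_0=y_1=P(G(x_0,\xi_0))$, $s_0=0$ and $t=1$.

1) If $\kappa\|\sum_{j=1}^{t-1}\tau_jZ_j\|_2\ge\rho p_t$, stop and return $\bar z=z_0$, $\bar G=G_1$.

2) Set $x_t=y_t/p_t$ and $G_t=G(x_t,\xi_t)$. If $t=1$, add $QZ_0/\sqrt n$ to $G_1$. Set

$$s_t=s_{t-1}+(q_t-q_{t-1})G_t,\qquad z_t=P(s_t/q_t),\qquad y_{t+1}=y_t+(p_{t+1}-p_t)z_t+\tau_tZ_t. \tag{10}$$

3) If $t<m$, increase $t$ by one and go to step 1. Otherwise return

$$\bar z=\frac1{m^2}\Big[z_0+\sum_{j=1}^{m-1}(p_{j+1}-p_j)z_j+(m^2-p_m)z_m\Big],\qquad \bar G=\frac{s_{m-1}+(m^2-q_{m-1})G_m}{m^2}.$$

**end**

Step 1 is a safeguard which ensures that $x_t\in X^\rho$. The output $\bar z$ always lies in $X$. All sums can be updated recursively, so only a fixed number of vectors is stored.

**Theorem 1** *Suppose that $\theta\le1$. The reversible SA algorithm makes at most $m+1$ oracle calls, and for every fixed $u\in X$,*

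$$\mathbb E\Big[\Phi(\bar z)+\chi(\bar z)-\Phi(u)-\min_{z\in X}\{\langle\bar G,z-u\rangle+\chi(z)\}\Big]\le C\,\frac{\theta Q^2+\nu^2}{\mu m}. \tag{11}$$

*In particular, the right-hand side bounds the expected optimality gap of $\bar z$ in (7).*

The usual bound for (7) has $1$ in place of $\theta$. Theorem 1 thus improves its non-smooth term from order $m^{-1}$ to order $m^{-4/3}\ln m$.

*Remark 1* The following picture is informal. Iteration (10) discretizes a Hamiltonian flow whose energy is $t^2$ times a duality gap. Because of the random clocks, the expected energy gain in a step is proportional to the *change* of the subgradient, apart from noise. A dissipative method can settle on a kink, where the subgradient changes at every step. A slightly perturbed volume-preserving method cannot stay in so thin a region for long.

## 3 Accelerated reversible stochastic approximation

### 3.1 The algorithm and its main convergence properties

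We apply Theorem 1 to contracted copies of $X$, on which $\nabla f$ varies little. Assume $\mathcal M>0$. Given integers $K\ge1$ and $m\ge3$, define $\theta$ by (9) and set

$$Q:=K(\mathcal M+\sigma)+4L\Omega,\qquad \nu:=K\sigma,\qquad \mu:=\frac1\Omega\sqrt{\frac{K(\theta Q^2+\nu^2)}m}. \tag{12}$$

**The accelerated reversible SA algorithm:**

0) Set $x_0^{ag}=x_\omega$, $\chi_1=(\mu/\alpha)\omega$ and $k=1$.

1) Define

$$T_k(z)=\frac{k-1}{k+1}x^{ag}_{k-1}+\frac2{k+1}z,\qquad \Phi_k(z)=\frac{k(k+1)}2\Psi(T_k(z)).$$

Run the reversible SA algorithm on $\Phi_k+\chi_k$, with fresh randomness and the oracle $kG(T_k(\cdot),\xi)$. Call its output $(\bar z_k,\bar G_k)$.

2) Set $x_k^{ag}=T_k(\bar z_k)$ and $\chi_{k+1}=\chi_k+\langle\bar G_k,\cdot\rangle$.

3) If $k<K$, increase $k$ by one and go to step 1.

**end**

Each evaluation of $P$ is one prox-mapping. As in AC-SA, $f$ and $h$ are never accessed separately.

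**Theorem 2** *Suppose that $\theta\le1$ and that A2 holds with radius $\Omega\sqrt{\theta/(Km)}$. The algorithm makes at most $K(m+1)$ oracle calls, and*

$$\mathbb E[\Psi(x_K^{ag})-\Psi^*]\le\frac{C\Omega}{\sqrt{Km}}\left[\sqrt\theta\Big(\mathcal M+\frac{L\Omega}K\Big)+\sigma\right]. \tag{13}$$

**Corollary 1** *Let $N\ge3$, and suppose that A2 holds with radius $\min\{1,2\gamma_N\}\Omega/\sqrt N$. Then (6) is attained with at most $N$ oracle calls, $N$ prox-mappings, $O(nN)$ further operations and storage for $O(n)$ numbers.*

*Proof.* If $\gamma_N\ge1/2$, use AC-SA and (4). Otherwise take

$$K=\lfloor1+L\Omega/\mathcal M\rfloor,\qquad m=\lfloor N/K\rfloor-1.$$

Since $\gamma_N<1/2$, we have $N/K\ge64$, and hence $Km\ge N/2$. It follows that $\theta\le2^{1/3}\gamma_N^2<1$ and $\sqrt{\theta/(Km)}\le2\gamma_N/\sqrt N$. Since also $L\Omega/K\le\mathcal M$, (13) implies (6). ∎

*Remark 2* Suppose the oracle is available only on $X$. After passing to its affine hull, $X$ contains a $\|\cdot\|$-ball with some center $x^c$ and radius $r_0>0$. Let $\rho$ be the radius in Corollary 1, and put $\lambda=\rho/(r_0+\rho)$.

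The map $J(x)=(1-\lambda)x+\lambda x^c$ sends $X^\rho$ into $X$. Hence $\Psi\circ J$ satisfies A2($\rho$) with the same constants. By convexity, $\min_X\Psi\circ J\le\Psi^*+\lambda(\Psi(x^c)-\Psi^*)$. We may therefore run the method on $\Psi\circ J$ and apply $J$ to its output. Under A1 alone, this gives (6) with the additional term

$$\frac{2\gamma_N\Omega}{\sqrt N}\cdot\frac{\Psi(x^c)-\Psi^*}{r_0},$$

which is again of order $N^{-2/3}\sqrt{\ln N}$. When $X$ is a Euclidean ball and $f=0$, the last fraction is at most $\mathcal M$, so (6) holds without A2.

### 3.2 Application to non-smooth stochastic programming

Let $f=0$, let $X$ be the Euclidean ball of radius $R$ centered at the origin, and let $\omega=\|\cdot\|_2^2/2$. Put $a=\mathcal MR/\epsilon$ and $b=\sigma R/\epsilon$, and suppose $a\ge\sqrt n$. The guarantees for accuracy $\epsilon$ under A1 are as follows.

| Method | Oracle calls | Operations per call |
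|---|---|---|
| AC-SA [11] | $O(a^2+b^2)$ | $O(n)$ |
| Cutting planes [9,15] | $\tilde O(n+nb^2)$ | up to $\tilde O(n^2)$ |
| Corollary 1 | $\tilde O(n^{1/4}a^{3/2})+O(b^2)$ | $O(n)$ |

Up to logarithms, the new oracle bound is smaller than both others whenever $\max\{\sqrt n,b\}\ll a\ll\sqrt n\,b^{4/3}$. For example, with $a=n^{2/3}$ and $b=\sqrt n$, the three bounds are $n^{4/3}$, $n^2$ and $n^{5/4}$.

The result also enlarges the range in which non-smoothness does not affect the rate. Bound (4) is of the statistical order $\sigma R/\sqrt N$ only for $\mathcal M=O(\sigma)$. Bound (6) is of that order for

$$\mathcal M\le\sigma\,(N/n)^{1/6}/\sqrt{\ln N}.$$

## 4 Convergence analysis

### 4.1 Convergence analysis for the reversible SA

We first normalize the problem. Replacing $(\Phi,\chi,G)$ by $(\Phi-\langle c,\cdot\rangle,\ \chi+\langle c,\cdot\rangle,\ G-c)$ changes neither the search points nor the left side of (11). So assume $c=0$. After a translation and the addition of constants, assume also that $P(0)=0$ and $\Phi(0)=\chi(0)=0$. Then $\chi\ge0$ on $X$, and

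$$\|P(v)\|\le\frac{\|v\|_*}\mu,\qquad \chi(P(v))\le\frac{\|v\|_*^2}\mu,\qquad -\frac{\|s\|_*^2}{2q\mu}\le D(s,q)\le0. \tag{14}$$

Extend $\Phi$ to a convex $Q$-Lipschitz function on $\mathbb R^n$ by infimal convolution with $Q\|\cdot\|$. Outside the open set $X^\rho$, let the oracle return a Borel selection $g$ of the subdifferential. Then $\|g\|_*\le Q$ everywhere.

Until the last part of the proof of Theorem 1, we analyze the *free run*, which uses this extension and omits step 1.

**Moment bounds.** Write

$$g_t=g(x_t),\qquad \delta_t=G_t-g_t,\qquad \ell_t(z)=\Phi(x_t)+\langle g_t,z-x_t\rangle,\qquad \psi_t=\ell_t+\chi.$$

Let $\bar\delta_t=q_t^{-1}\sum_{j=1}^t(q_j-q_{j-1})\|\delta_j\|_*$, so that $\|s_t/q_t\|_*\le Q+\bar\delta_t$.

Let $\mathcal H$ be generated by both clocks and by $Z_1,Z_2,\dots$. Given $\mathcal H$, each $\delta_t$ has mean zero. Its second moment is at most $\nu^2$ for $t\ge2$, and at most $4Q^2$ for $t=1$. Since $q_t\ge t^2/2$, Jensen's inequality and (14) give

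$$\mathbb E[\bar\delta_t^2\mid\mathcal H]\le\nu^2+\frac{16Q^2}{t^2},\qquad \mathbb E[\|z_t\|^2\mid\mathcal H]\le\frac{CQ^2}{\mu^2},\qquad \mathbb E[\chi(z_t)\mid\mathcal H]\le\frac{CQ^2}\mu. \tag{15}$$

The last two bounds also hold for $t=0$. By (9),

$$\mathbb E\Big\|\sum_{j=1}^t\tau_jZ_j\Big\|^2\le\rho^2t^4. \tag{16}$$

As $\rho\le Q/\mu$, these estimates imply

$$\mathbb E\|x_t\|\le CQ/\mu,\qquad \mathbb E|\ell_t(0)|+\mathbb E|\ell_t(z_j)|\le CQ^2/\mu\quad\text{for all }t,j. \tag{17}$$

**Interpolated iterates.** Let $A_t=t^2$ and $B_t=t(t-1)$. For $t\ge2$, $q\in[B_t,B_{t+1}]$ and $e\in\mathbb R^n$, define

$$\hat s_t(e,q)=s_{t-1}+(q-q_{t-1})e,\qquad \hat z_t(e,q)=P(\hat s_t(e,q)/q),\qquad \Gamma_t=2Q+\bar\delta_{t-1}+\|\delta_t\|_*.$$

Thus $z_t=\hat z_t(G_t,q_t)$. We have $0\le q-q_{t-1}\le4t$ and $q\ge t^2/2$. Therefore

$$\|\hat z_t(e,q)-\hat z_t(e',q)\|\le\frac{8\|e-e'\|_*}{\mu t},\qquad \|\hat z_t(e,q)-z_{t-1}\|\le\frac{8\Gamma_t}{\mu t}, \tag{18}$$

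where the second inequality holds if $e=G_t$ or $\|e\|_*\le Q$.

For $t\ge1$ and $p\in[p_t,A_{t+1}]$, define

$$\hat y_t(p)=y_t+\tau_tZ_t+(p-p_t)z_t,\qquad \hat x_t(p)=\hat y_t(p)/p,\qquad \eta_t(p)=p\,(\Phi-\ell_t)(\hat x_t(p))\ge0.$$

Thus $x_{t+1}=\hat x_t(p_{t+1})$. The function $p\mapsto p\Phi(\hat x_t(p))$ is convex. At any $p$, with $x=\hat x_t(p)$, the number $\Phi(x)+\langle g(x),z_t-x\rangle$ is one of its subgradients. Since $p_{t+1}$ is uniform on $[A_t,A_{t+1}]$, integration gives

$$A_{t+1}\Phi(\hat x_t(A_{t+1}))-A_t\Phi(\hat x_t(A_t))=(2t+1)\,\mathbb E_{p_{t+1}}[\ell_{t+1}(z_t)]. \tag{19}$$

Here a subscript on $\mathbb E$ indicates integration over that variable only. Put $w_t=(\ell_{t+1}-\ell_t)(z_t)$ and $\bar w_t=\mathbb E_{p_{t+1}}w_t$. The function $p\mapsto p\ell_t(\hat x_t(p))$ is affine with slope $\ell_t(z_t)$, so $\eta_t$ is convex and

$$\eta_t(A_{t+1})-\eta_t(A_t)=(2t+1)\bar w_t. \tag{20}$$

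Finally, measure the change of the subgradient during step $t$ by

$$o_t:=\sum_{p\in\{A_t,\,p_{t+1},\,A_{t+1}\}}\|g(\hat x_t(p))-g_t\|_*\le6Q.$$

Lemmas 1 and 2 show that $o_t$ is small on average. Lemmas 3–5 bound the error in terms of $o_t$.

**Lemma 1** *Let $W_t=(y_t+\tau_tZ_t,\ s_t)$. Suppose that $v_t$ is a Borel function of $W_t$ and the clocks, with $\|v_t\|_*\le b_t$ for deterministic $b_t$. Then*

$$\mathbb E\sum_{t=1}^m\langle v_t,Z_t\rangle\le C\Big(d\sum_{t=1}^mb_t^2\Big)^{1/2}.$$

*Proof.* The term $t=1$ contributes at most $\kappa b_1\sqrt n$.

Condition on the clocks and on all the $\xi_t$. For $t\ge2$, the state $W_t$ is obtained from $W_{t-1}$ by applying the maps

$$(y,s)\mapsto\big(y+(p_t-p_{t-1})P(s/q_{t-1}),\ s\big),\qquad (y,s)\mapsto\big(y,\ s+(q_t-q_{t-1})G(y/p_t,\xi_t)\big),$$

and then adding $(\tau_tZ_t,0)$. Each map is a Borel bijection, and it preserves Lebesgue measure by Fubini's theorem. Hence, for fixed $Z_2,\dots,Z_m$, the map $W_1\mapsto W_m$ is a measure-preserving bijection. Moreover, $W_t$ is a function of $W_m,Z_{t+1},\dots,Z_m$.

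The state $W_1$ is independent of $Z_2,\dots,Z_m$. It has a Gaussian density $\pi_1$, with coordinate standard deviations $\tau_1$ in its first block and $2Q/\sqrt n$ in its second. Let $\pi$ be the centered Gaussian density whose standard deviations are $m^5$ times larger.

Change variables from $W_1$ to $W_m$. For $\lambda>0$ this gives

$$\mathbb E\Big[\frac{\pi(W_m)}{\pi_1(W_1)}e^{\lambda\sum_{t=2}^m\langle v_t,Z_t\rangle}\Big]=\int\pi(W)\,\mathbb E_{Z_2,\dots,Z_m}\Big[e^{\lambda\sum_{t=2}^m\langle v_t,Z_t\rangle}\Big]dW\le e^{\lambda^2\kappa^2\sum_tb_t^2/2}.$$

Inside the integral, $v_t$ depends only on $W,Z_{t+1},\dots,Z_m$. The inequality therefore follows by integrating $Z_2$ first, then $Z_3$, and so on.

Remove the conditioning and apply Jensen's inequality:

$$\lambda\,\mathbb E\sum_{t=2}^m\langle v_t,Z_t\rangle\le\frac{\lambda^2\kappa^2}2\sum_tb_t^2+\mathbb E\ln\frac{\pi_1(W_1)}{\pi(W_m)}.$$

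We have $d\le m$ and $\theta\ge1/m$, so $Q/\mu=4\tau_1m\sqrt d/\theta\le4\tau_1m^{5/2}$. By (15) and (16),

$$\mathbb E\|y_m+\tau_mZ_m\|_2^2\le Cm^9\tau_1^2,\qquad \mathbb E\|s_m\|_2^2\le C\kappa^2m^4Q^2\le Cm^5Q^2/n.$$

The expected log-ratio is thus at most $10n\ln m+C$. Optimizing over $\lambda$ completes the proof. ∎

**Lemma 2** *We have $\sum_{t=1}^m\mathbb Eo_t\le C\theta Qm$.*

*Proof.* Let $Z'$ be a further independent standard Gaussian vector. For any $x$ and any $\beta>0$, the tangent plane at $x$ and the function $\ell_t$ both lie below $\Phi$. Hence

$$\Phi(x+\beta Z')-\Phi(x)-\beta\langle g(x),Z'\rangle\ge\beta\langle g_t-g(x),Z'\rangle_+-(\Phi-\ell_t)(x).$$

Take expectations over $Z'$ and use $\Phi(x+\beta Z')-\Phi(x)\le\beta\langle g(x+\beta Z'),Z'\rangle$. We obtain

$$\frac{\|g(x)-g_t\|_2}{\sqrt{2\pi}}\le\frac{(\Phi-\ell_t)(x)}\beta+\mathbb E_{Z'}\langle g(x+\beta Z'),Z'\rangle. \tag{21}$$

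Let $r_t=(2t+1)r$, with $r>0$ to be chosen. For $p\in\{A_t,p_{t+1},A_{t+1}\}$, apply (21) with $x=\hat x_t(p)$ and $\beta=r_t/p$.

The point $x+\beta Z'$ depends on $(Z_t,Z')$ only through $\tau_tZ_t+r_tZ'$. This sum is independent of the centered vector $\tau_tZ'-r_tZ_t$. Therefore

$$\mathbb E\langle g(x+\beta Z'),Z'\rangle=\frac{r_t}{\tau_t}\,\mathbb E\big\langle\mathbb E_{Z'}g(x+\beta Z'),\,Z_t\big\rangle.$$

The inner expectation is a function of $W_t$ and the clocks, with dual norm at most $Q$. Also $\sum_t(r_t/\tau_t)^2\le Cr^2d\ln m/\rho^2$. Applying Lemma 1 to each of the three choices of $p$ yields

$$\sum_{t=1}^m\mathbb Eo_t\le C\sum_{t=1}^m\frac{\mathbb E\max_p\eta_t(p)}{r_t}+\frac{CQrd\sqrt{\ln m}}\rho. \tag{22}$$

We now bound $\eta_t$. The point $A_t$ lies in the first half of $[p_t,A_{t+1}]$, and $\eta_t$ is convex and nonnegative. Thus $\eta_t(A_t)\le\eta_t(p_t)+\frac12\eta_t(A_{t+1})$. Together with (20), this gives

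$$\max_p\eta_t(p)\le\eta_t(p_t)+\eta_t(A_{t+1})\le3\eta_t(p_t)+2(2t+1)\bar w_t.$$

By convexity, $\eta_t(p_t)\le\tau_t\langle g(\hat x_t(p_t))-g_t,Z_t\rangle$. Since $g_t$ is independent of $Z_t$, Lemma 1 gives

$$\sum_{t=1}^m\frac{\mathbb E\eta_t(p_t)}{r_t}\le\frac{CQ\rho m}r\le\frac{CQ^2}{\mu r}.$$

For the remaining term, observe that

$$\sum_{t=1}^mw_t=\ell_{m+1}(z_m)-\ell_1(z_1)+\sum_{t=2}^m\langle g_t,z_{t-1}-z_t\rangle.$$

By (15), (17) and (18), its expectation is at most $CQ^2\ln m/\mu$. Substituting into (22),

$$\sum_{t=1}^m\mathbb Eo_t\le\frac{CQ^2\ln m}{\mu r}+\frac{CQrd\sqrt{\ln m}}\rho.$$

Choose $r=Q\ln m/(\theta\mu m)$. The first term equals $C\theta Qm$. The second equals $CQ\kappa^2n(\ln m)^{5/2}/\theta^2$, which is at most $C\theta Qm$ by (9). ∎

From now on, let

$$\epsilon_t:=\frac1\mu\Big(\nu^2+\frac{Q^2}t+Q\,\mathbb Eo_t\Big).$$

We have $\Gamma_to_j\le2Qo_j+\bar\delta_{t-1}^2+\|\delta_t\|_*^2+o_j^2$ and $o_j^2\le6Qo_j$. So (15) implies, for $t\ge2$ and $j\in\{t-1,t\}$,

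$$\mathbb E[\Gamma_to_j]+\mathbb Eo_j^2\le C\mu\epsilon_j,\qquad \mathbb E\Gamma_t^2\le CQ^2. \tag{23}$$

Let $\mathcal F_t$ be the history up to the construction of $x_t$. It includes $p_t$, but not $\xi_t$, $q_t$ or $Z_t$. For $t\ge2$, define

$$R_t(e):=\frac{D(\hat s_t(e,B_{t+1}),B_{t+1})-D(\hat s_t(e,B_t),B_t)}{2t}.$$

The formulas for the derivatives of $D$ show that

$$R_t(e)=\mathbb E_{q_t}\big[\langle e,\hat z_t(e,q_t)\rangle+\chi(\hat z_t(e,q_t))\big]. \tag{24}$$

The next lemma shows that the oracle noise has only a second-order effect.

**Lemma 3** *For $t\ge2$, the three quantities*

$$\mathbb E[\psi_t(z_t)\mid\mathcal F_t],\qquad \ell_t(0)+\mathbb E[R_t(G_t)\mid\mathcal F_t],\qquad \ell_t(0)+R_t(g_t)$$

*differ from one another by at most $C\nu^2/(\mu t)$.*

*Proof.* By (24), the second minus the first is $\mathbb E[\langle\delta_t,z_t\rangle\mid\mathcal F_t]$. This equals $\mathbb E[\langle\delta_t,z_t-\hat z_t(g_t,q_t)\rangle\mid\mathcal F_t]$, which (18) bounds in absolute value by $8\nu^2/(\mu t)$.

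To compare the second and third quantities, apply (8) to both terms of $R_t$, with perturbation $(q-q_{t-1})\delta_t$. The linear terms have conditional mean zero. Each remainder has conditional mean at most $C\nu^2/\mu$ in absolute value, and is then divided by $2t$. ∎

We next follow a lower and an upper estimate of the objective:

$$\mathcal L_t(q):=D(\hat s_t(G_t,q),q)+\sum_{j=1}^{t-1}(q_j-q_{j-1})\ell_j(0)+(q-q_{t-1})\ell_t(0),$$

$$\mathcal U_t:=A_t\Phi(\hat x_t(A_t))+\chi(z_0)+\sum_{j=1}^{t-1}(p_{j+1}-p_j)\chi(z_j)+(A_t-p_t)\chi(z_t).$$

**Lemma 4** *For $2\le t<m$,*

$$\mathbb E[\mathcal L_{t+1}(B_{t+1})-\mathcal L_t(B_t)]\ge t\,\mathbb E[\psi_t(z_t)+\psi_{t+1}(z_t)]-C\epsilon_t.$$

*Moreover, $\mathbb E[\mathcal L_m(m^2)-\mathcal L_m(B_m)]\ge m\,\mathbb E\psi_m(z_m)-C\epsilon_m$.*

*Proof.* By (10),

$$\hat s_{t+1}(G_{t+1},B_{t+1})=\hat s_t(g_t,B_{t+1})+(q_t-q_{t-1})\delta_t+(B_{t+1}-q_t)(g_{t+1}-g_t+\delta_{t+1}).$$

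Apply the lower bound in (8) at $\hat s_t(g_t,B_{t+1})$. The gradient there is $z':=\hat z_t(g_t,B_{t+1})$, which is $\mathcal F_t$-measurable. Hence the terms linear in $\delta_t$ and $\delta_{t+1}$ have mean zero. By (23), the quadratic remainder has mean at most $C\epsilon_t$.

By concavity, we also have $\mathbb ED(\hat s_t(G_t,B_t),B_t)\le\mathbb ED(\hat s_t(g_t,B_t),B_t)$. Adding the terms involving $\ell_j(0)$, we get

$$\mathbb E[\mathcal L_{t+1}(B_{t+1})-\mathcal L_t(B_t)]\ge\mathbb E\big[2t(\ell_t(0)+R_t(g_t))+(B_{t+1}-q_t)(\ell_{t+1}-\ell_t)(z')\big]-C\epsilon_t.$$

By (18), $\|z'-z_t\|\le16\Gamma_t/(\mu t)$. Using (23) and Lemma 3, the right side is at least

$$\mathbb E\big[2t\psi_t(z_t)+tw_t+(t^2-q_t)w_t\big]-C\epsilon_t.$$

Since $w_t=\psi_{t+1}(z_t)-\psi_t(z_t)$, the first assertion follows once we show that

$$|\mathbb E[(t^2-q_t)\bar w_t]|\le C\epsilon_t. \tag{25}$$

Replace $q_t$ by an independent copy, keep all other random inputs, and mark the resulting quantities by a superscript $\circ$. The convex function $y\mapsto p(\Phi-\ell_t)(y/p)$ has subgradient $g(y/p)-g_t$. Hence, for $p\in\{A_t,A_{t+1}\}$,

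$$|\eta_t(p)-\eta_t^\circ(p)|\le(o_t+o_t^\circ)(p-p_t)\|z_t-z_t^\circ\|\le C(o_t+o_t^\circ)\Gamma_t/\mu.$$

By (20), $|\bar w_t-\bar w_t^\circ|\le C(o_t+o_t^\circ)\Gamma_t/(\mu t)$. The variable $t^2-q_t$ is centered, bounded by $t$ in absolute value, and independent of $\bar w_t^\circ$. Also, $(\Gamma_t,o_t^\circ)$ has the same law as $(\Gamma_t,o_t)$. So (23) gives (25).

For the second assertion, $\mathcal L_m$ is concave and $m^2$ is the midpoint of $[B_m,B_{m+1}]$. Thus

$$\mathcal L_m(m^2)-\mathcal L_m(B_m)\ge m\big(\ell_m(0)+R_m(G_m)\big),$$

and Lemma 3 applies. ∎

**Lemma 5** *Let $\hat g_t=g(\hat x_t(A_t))$. For $2\le t\le m$,*

$$\mathbb E[\mathcal U_t-\mathcal U_{t-1}]\le\mathbb E\big[(t-1)\psi_t(z_{t-1})+t\psi_t(z_t)+\tau_t\langle\hat g_t,Z_t\rangle\big]+C(\epsilon_{t-1}+\epsilon_t).$$

*Proof.* We have

$$\hat y_t(A_t)=\hat y_{t-1}(A_t)+\tau_tZ_t+(A_t-p_t)(z_t-z_{t-1}).$$

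By convexity,

$$A_t\Phi(\hat x_t(A_t))\le A_t\Phi(\hat x_{t-1}(A_t))+\tau_t\langle\hat g_t,Z_t\rangle+(A_t-p_t)\langle\hat g_t,z_t-z_{t-1}\rangle.$$

By (18) and (23), replacing $\hat g_t$ by $g_t$ in the last term costs at most $C\epsilon_t$ in expectation. Put $u_t=\psi_t(z_{t-1})-\psi_t(z_t)$. Using (19) with index $t-1$ and adding the terms involving $\chi$, we find

$$\mathbb E[\mathcal U_t-\mathcal U_{t-1}]\le\mathbb E\big[(2t-1)\psi_t(z_{t-1})-(A_t-p_t)u_t+\tau_t\langle\hat g_t,Z_t\rangle\big]+C\epsilon_t.$$

Write $A_t-p_t=t-\frac12+\zeta_t$, where $\zeta_t$ is centered and $|\zeta_t|\le t$. The first two terms in the bracket then equal

$$(t-1)\psi_t(z_{t-1})+t\psi_t(z_t)+\tfrac12u_t-\zeta_tu_t.$$

It remains to bound the last two terms here.

The optimality of $z_{t-1}$ and (18) give

$$u_t\le\langle g_t-s_{t-1}/q_{t-1},\,z_{t-1}-z_t\rangle\le8\Gamma_t^2/(\mu t).$$

Thus $\mathbb Eu_t\le C\epsilon_t$.

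Next let $F_t(e)=\langle e,z_{t-1}\rangle+\chi(z_{t-1})-R_t(e)$. By Lemma 3,

$$|\mathbb E[u_t\mid\mathcal F_t]-F_t(g_t)|\le C\nu^2/(\mu t).$$

The gradient

$$\nabla R_t(e)=\frac{B_{t+1}-q_{t-1}}{2t}\,\hat z_t(e,B_{t+1})-\frac{B_t-q_{t-1}}{2t}\,\hat z_t(e,B_t)$$

is an affine combination whose coefficients are at most 2 in absolute value. By (18), $F_t$ is therefore Lipschitz on $\{\|e\|_*\le Q\}$ with constant $C\Gamma_t/(\mu t)$.

Finally, $F_t(g_{t-1})$ is independent of $p_t$, so $\mathbb E[\zeta_tF_t(g_{t-1})]=0$. Consequently,

$$|\mathbb E[\zeta_tu_t]|\le\frac{C\nu^2}\mu+t\,\mathbb E|F_t(g_t)-F_t(g_{t-1})|\le\frac C\mu\big(\nu^2+\mathbb E[\Gamma_to_{t-1}]\big)\le C\epsilon_{t-1}.\qquad∎$$

**Proof of Theorem 1:** Sum the inequalities of Lemma 5 and subtract those of Lemma 4. All the terms involving $\psi$ cancel except $\psi_2(z_1)$, so

$$\mathbb E[\mathcal U_m-\mathcal L_m(m^2)]\le\mathbb E[\mathcal U_1-\mathcal L_2(B_2)+\psi_2(z_1)]+\sum_{t=2}^m\tau_t\mathbb E\langle\hat g_t,Z_t\rangle+C\sum_{t=1}^m\epsilon_t.$$

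By (14)–(17), the first term is at most $CQ^2/\mu$. By Lemma 1, the second is at most $CQ\rho m^2=C\theta Q^2m/\mu$. By Lemma 2 and the inequality $\ln m\le\theta m$, the third is at most $Cm(\theta Q^2+\nu^2)/\mu$.

The vector $\bar G$ is a convex combination of $G_1,\dots,G_m$. Let $\bar c$ and $\bar e$ be the same combinations of the $\ell_t(0)$ and of the $\delta_t$, respectively. Then

$$\mathcal L_m(m^2)=m^2\big(\bar c+D(\bar G,1)\big),\qquad m^2(\Phi+\chi)(\bar z)\le\mathcal U_m+Q\Big\|\sum_{t=1}^m\tau_tZ_t\Big\|.$$

In view of (16), the quantity $\Delta:=(\Phi+\chi)(\bar z)-\bar c-D(\bar G,1)$ satisfies, for the free run,

$$\mathbb E\Delta\le C\,\frac{\theta Q^2+\nu^2}{\mu m}. \tag{26}$$

Since $\Phi(u)\ge\bar c+\langle\bar G-\bar e,u\rangle$, the bracket in (11) is at most $\Delta+\langle\bar e,u\rangle$. Moreover, $\mathbb E[\bar e\mid\mathcal H]=0$.

It remains to restore step 1. The actual and free runs agree outside the event $E\in\mathcal H$ that this step stops the algorithm. We have $\sum_{j<t}j^3\le p_t^2$ and $4\sqrt{n\ln m}\ge\sqrt n+\sqrt{6\ln m}$. Gaussian concentration gives

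$$\operatorname{Prob}\{\|Z_1\|_2\ge\sqrt n+\sqrt{6\ln m}\}\le m^{-3}.$$

A union bound over $t$ now shows that $\operatorname{Prob}(E)\le m^{-2}$.

On $E$, the actual output is $(z_0,G_1)$, and the bracket in (11) is at most

$$(\Phi+\chi)(z_0)-\ell_1(0)-D(G_1,1)+\langle\delta_1,u\rangle.$$

This quantity is independent of $\mathcal H$ and has mean at most $CQ^2/\mu$.

For the free run, $\chi\ge0$, $\bar c\le0$ and $D\le0$. Hence $\Delta\ge-Q\|\bar z\|$, and (15) gives $\mathbb E[\Delta\mid\mathcal H]\ge-CQ^2/\mu$. It follows that the left side of (11) is at most $\mathbb E\Delta+CQ^2/(\mu m^2)$. Since $1/m\le\theta$, (26) proves (11).

For the last assertion of the theorem, take $u$ optimal for (7) and bound the minimum in (11) by $\chi(u)$. ∎

### 4.2 Convergence analysis for the accelerated method

**Proof of Theorem 2:** We first check the hypotheses of Theorem 1, conditionally on the preceding outer iterations. By (9) and (12),

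$$\rho=\frac{\theta Q}{\mu m}\le\Omega\sqrt{\frac\theta{Km}}\le\Omega.$$

The map $T_k$ sends $X^\rho$ into itself. The oracle $kG(T_k(z),\xi)$ has its mean in $\partial\Phi_k(z)$ and variance at most $\nu^2$.

Take $c=k\nabla f(T_k(x_\omega))$. On $X^\rho$ we have $\|z-x_\omega\|\le2\Omega$. Hence $\Phi_k-\langle c,\cdot\rangle$ is Lipschitz there with constant

$$k\mathcal M+\frac{4kL\Omega}{k+1}\le Q.$$

Also, $\chi_k$ is strongly convex with modulus $\mu$.

Let $x^*$ solve (1), and put $V_k=\chi_k(x^*)-\min_X\chi_k\ge0$. Then $V_1\le\mu\Omega^2/2$, and

$$\chi_k(\bar z_k)-\min_{z\in X}\{\langle\bar G_k,z-x^*\rangle+\chi_k(z)\}\ge V_{k+1}-V_k.$$

By convexity of $\Psi$,

$$\Phi_k(\bar z_k)-\Phi_k(x^*)\ge\frac{k(k+1)}2\big(\Psi(x_k^{ag})-\Psi^*\big)-\frac{k(k-1)}2\big(\Psi(x^{ag}_{k-1})-\Psi^*\big).$$

Apply (11) with $u=x^*$ and sum over $k$. This yields

$$\frac{K(K+1)}2\,\mathbb E[\Psi(x_K^{ag})-\Psi^*]\le\frac{\mu\Omega^2}2+\frac{CK(\theta Q^2+\nu^2)}{\mu m}\le C\Omega\sqrt{\frac{K(\theta Q^2+\nu^2)}m}.$$

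Substituting $Q$ and $\nu$ from (12) and using $\theta\le1$ gives (13). ∎

## 5 Concluding remarks

Non-smoothness and noise have the same cost in the AC-SA bound, but in finite dimension a stochastic approximation method can separate them. The non-smooth term can be made to decay as $N^{-2/3}\sqrt{\ln N}$, while the stochastic term and the cost of an iteration keep their order.

We do not claim that the exponent $2/3$, or the dependence of $\gamma_N$ on $L$, is optimal. Our result strengthens the expectation bound of [11], and we have not proved a corresponding large-deviation bound. The reversal argument also uses exact arithmetic. A finite-precision version would bear on the memory question of Woodworth and Srebro [20], since for feasibility problems Blanchard [3] has shown that nearly linear memory essentially forces the $1/\epsilon^2$ complexity of gradient descent.
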